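\documentclass[11pt]{article}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oB}{\mathring{B}}

\begin{document}

\begin{center}
\large\bf Testing the shape of a point cloud in the plane
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We determine how accurately the $\alpha$-convexity of a planar support can be tested from $n$ random points in it. The support lies in a fixed ball, a ball of known radius $r<\alpha$ rolls freely inside and outside it, and the unknown density is Lipschitz and bounded away from zero on it. Under the alternative, the support is far in measure from every $\alpha$-convex set. We prove that the minimax separation rate is $n^{-8/11}$, with no logarithmic factor, and that the same rate holds for testing convexity. The shape restriction can therefore be checked at a polynomially finer resolution than the rate $n^{-2/3}$ at which the set can be recovered. The optimal test counts observations in thin strips that every $\alpha$-convex support in the model must contain. The lower bound already holds for uniform samples.

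\noindent{\bf Keywords:} $\alpha$-convex set; Convexity test; Minimax testing; Distance in measure; Rolling condition.

\noindent{\bf AMS subject classifications:} Primary 62G10; secondary 60D05, 62G20.

\section{Introduction}
Since the work of R\'enyi and Sulanke \cite{Renyi64} it is known that the convex hull of $n$ uniform points in a smooth planar convex set misses an area of order $n^{-2/3}$. Convexity excludes holes and separate clusters, so it is often replaced by $\alpha$-convexity, where balls of radius $\alpha$ take over the role of separating half-planes, see \cite{Walther97,Rodriguez07}. Pateiro-L\'opez and Rodr\'{\i}guez-Casal \cite{Pateiro13} proved that, under a rolling condition, the $\alpha$-convex hull of the sample also has expected distance in measure of order $n^{-2/3}$ from the support. This is the minimax order for boundaries of that smoothness \cite{Mammen95}.

These results take the shape restriction for granted, and several procedures have been proposed to check it from the data. Decision rules and tests for convexity are given in \cite{Delicado14,Aaron17}. Rodr\'{\i}guez-Casal and Saavedra-Nieves \cite{Saavedra14,Saavedra19} use maximal spacings to test $\alpha$-convexity and to select $\alpha$. These procedures are consistent, but, as far as we know, the size of the smallest departure that can be detected has not been determined, even for convexity.

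Neighbouring problems suggest different answers. In Gaussian white noise, testing the convexity of a smooth function in $L^1$ is as hard as estimating it, up to logarithms \cite{Juditsky02}. The analogue here would be $n^{-2/3}$. If labelled points are observed both inside and outside an arbitrary planar set, a violation of convexity is found at distance $n^{-3/4}$ \cite{Berman19}. The evidence in that model is an outside point surrounded by inside points, and we never observe one. Rates for testing a single, completely specified boundary are obtained in \cite{Reiss19}.

We show that the answer is $n^{-8/11}$. This holds for bounded planar supports that satisfy the rolling condition with a radius $r<\alpha$, and for Lipschitz densities bounded away from zero. The supports may have several components and holes, and convexity is included as the case $\alpha=\infty$.

The upper bound rests on a stability result, which bounds the distance to the $\alpha$-convex sets by three kinds of defect that the sample can detect. The idea of fixing a few supporting sets and repairing the shape between them is taken from \cite{Berman19}, and counting fresh observations outside a hull was used for volume estimation in \cite{Arias16}. The lower bound uses priors with matching moments, as in \cite{Lepski99,Juditsky02}. To compare the two mixtures we express their distance as the expectation of a nonnegative functional of a Cauchy process.

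Section \ref{sec:setting} describes the model and the test. The two theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{The shape restriction, the test and general tools}\label{sec:setting}

\noindent{\it 2.1 The shape restriction}

We write $B(x,\rho)$ and $\oB(x,\rho)$ for closed and open balls in $\mathbb{R}^2$, $\mu$ for Lebesgue measure and $d_\mu(S,S')=\mu(S\triangle S')$. A set is $\alpha$-convex if its complement is a union of open balls of radius $\alpha$. For $\alpha=\infty$ these are open half-planes, so the set is closed and convex. The smallest $\alpha$-convex set containing $E$ is $C_\alpha(E)$. The departure of $S$ from the restriction is measured by
\[
D_\alpha(S)=\inf\{d_\mu(S,S'):\ S'\text{ is $\alpha$-convex}\}.
\]

Fix $0<r<\alpha\le\infty$, $R>r$, $L\ge0$ and $0<\delta\le 1/(\pi R^2)$. Let $\mathcal{S}$ be the class of nonempty compact sets $S\subset B(0,R)$ that satisfy the rolling condition of \cite{Pateiro13} with radius $r$:
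\begin{itemize}
\item[(R)] For each $s\in\partial S$ there is a unit vector $\eta(s)$ with $B(s-r\eta(s),r)\subset S$ and $\oB(s+r\eta(s),r)\cap S=\emptyset$.
\end{itemize}
Let $\mathcal{P}$ be the class of distributions $P_X$ with support $S\in\mathcal{S}$ and a density $p$ which, on $S$, is $L$-Lipschitz and at least $\delta$. It contains the uniform distribution on each $S\in\mathcal{S}$. The risk at separation $\rho$ of a test $\varphi$, based on independent observations from $P_X\in\mathcal{P}$, is
\[
\mathcal{R}(\varphi,\rho)=\sup_{P_X:\ S\ \alpha\text{-convex}}\Prob(\varphi\text{ rejects})+\sup_{P_X:\ D_\alpha(S)\ge\rho}\Prob(\varphi\text{ accepts}).
\]
Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $r,\alpha,R,L,\delta$. The integer $n$ is always large in terms of these parameters.

\medskip
\noindent{\it 2.2 The test}

The test uses $5n$ observations, split into samples $\X^1,\ldots,\X^5$ of size $n$, and the lengths
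\[
\eps=n^{-8/11},\qquad \Delta=(\log n/n)^{2/3},\qquad \sigma=n^{-3/8},\qquad H=n^{-1/3},\qquad \ell=n^{-1/4}.
\]
A set is called \emph{empty} if it contains no point of $\X^1$. Put
\[
A=C_\alpha(\X^1),\qquad A_0=C_{r/2}(\X^1),\qquad
\hat p(x)=\frac{\#(\X^1\cap B(x,\ell))}{n\,\mu(A_0\cap B(x,\ell))}.
\]
For a nonnegative weight $\omega$ built from the first four samples, the statistic
\[
T(\omega)=\int\omega\,d\mu-\frac1n\sum_{X\in\X^5}\frac{\omega(X)}{\hat p(X)}
\qquad\text{estimates}\qquad Z(\omega)=\int_{S^c}\omega\,d\mu .
\]
We shall use weights that vanish outside $S$ when $S$ is $\alpha$-convex.

As in \cite{Pateiro13}, call $o\in\X^1$ an extreme point of $A_0$ if $\oB(o+r\nu/2,r/2)$ is empty for some unit vector $\nu$. By any measurable rule, choose a maximal $\ell/2$-separated set $o_1,\ldots,o_J$ of extreme points, with vectors $\nu_1,\ldots,\nu_J$. \emph{Chart $j$} is a Cartesian system $(u,t)$ with origin $o_j$ and vertical direction $\nu_j$. Its window is $Q_j=\{|u|\le8\ell,\ |t|\le\ell\}$. For points $x,y$ with abscissae $u_x<u_y$, let $q_{xy}$ be the function of the form $u^2/(2\alpha)$ plus an affine function whose graph passes through both.

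Let $h_k=2^k\sqrt{\eps}$. The test uses the integers $k\ge0$ with $h_k\le\ell$, and for them we put
\[
\tau_k=\eps/(k+1)^2,\qquad \beta_k=n^2h_k^2\tau_k^3 .
\]

\begin{definition}\label{def:adm}
A pair $x,y\in Q_j$ is \emph{$(j,k)$-admissible} if, in chart $j$,
\begin{itemize}
\item[(i)] $2h_k\le u_y-u_x\le4h_k$;
\item[(ii)] $x$ and $y$ are at distance at most $\Delta$ from $A_0^c$;
\item[(iii)] in case $h_k\le H$, no point of $\X^2$ lies in $\{|u-u_x|\le H,\ q_{xy}(u)+C_1H^2<t<\ell\}$.
\end{itemize}
The constant $C_1$ is fixed in the proof of Proposition \ref{prop:strips}. The \emph{strip} of the pair is
\[
\{(u,t):\ u_x+h_k\le u\le u_y-h_k,\ \ \tau_k\le q_{xy}(u)-t\le2\tau_k\}.
\]
\end{definition}

Let $\omega_k$ be the sum of the indicators of the strips, over all $j$ and all $(j,k)$-admissible pairs in $\X^3\times\X^4$. Given $K\ge1$, the test $\varphi_{n,K}$ rejects if at least one of the following occurs.
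\begin{itemize}
\item[(T1)] $T(\one_{A\setminus A_0})>n^{-4/5}/2$.
\item[(T2)] $T(\omega_k)>K\beta_k$ for some $k$.
\item[(T3)] $\alpha<\infty$, and there are $x\in\X^3$, $y\in\X^4$ such that $\|x-y\|\le2\alpha-\eps$ and $\oB((x+y)/2,\alpha-2\sigma)$ is empty.
\end{itemize}
If one of the statistics is undefined, the test accepts. Rule (T1) looks for large dents, (T2) for many small ones, and (T3) for passages that are slightly too narrow for a ball of radius $\alpha$.

\medskip
\noindent{\it 2.3 Tools}

We use the following standard consequences of (R), see \cite{Walther97,Walther99} and Appendix A of \cite{Pateiro08}. The set $S$ is $r$-convex and is a union of closed balls of radius $r$. The normal $\eta$ is $1/r$-Lipschitz. The $\rho$-neighbourhood of $\partial S$ has area at most $C\rho$ for $\rho\le r$. In a ball of radius $c$ about $s\in\partial S$, and in any Cartesian system whose vertical direction is within $c$ of $\eta(s)$, the set $S$ is the subgraph of a function with $C$-Lipschitz derivative. Note also that $p\le C$.

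Balls have finite Vapnik--Chervonenkis dimension. By the relative deviation inequalities (Theorem 5.1 in \cite{Boucheron05}), with probability at least $1-1/n$ all open or closed balls $B$ satisfy
\begin{equation}\label{vc}
\left|\frac{\#(\X^1\cap B)}{n}-P_X(B)\right|\le C\sqrt{\frac{P_X(B)\log n}{n}}+C\,\frac{\log n}{n}.
\end{equation}

For distinct real numbers $(u_i)_{i\in I}$, put $\pi_{I,i}=\prod_{l\in I\setminus\{i\}}(u_i-u_l)$. Let $[I]$ be the signed measure with mass $1/\pi_{I,i}$ at $u_i$. The integral $\psi[I]$ of a smooth function $\psi$ against $[I]$ is its divided difference, which equals $\psi^{(k-1)}/(k-1)!$ at an intermediate point, $k=|I|$. The Vandermonde product $W_I=\prod_{i<l}|u_i-u_l|$ satisfies
\begin{equation}\label{vander}
\prod_{i\in I}|\pi_{I,i}|=W_I^2,\qquad W_I=|\pi_{I,i}|\,W_{I\setminus\{i\}}.
\end{equation}

\section{Main results}\label{sec:main}

The first theorem gives the separation that the test achieves.

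\begin{theorem}\label{upper}
Let $0<r<\alpha\le\infty$ and let $\mathcal{P}$ be the class of planar distributions of Section 2.1. For every $\gamma\in(0,1)$ there are $K$, $M$ and $n_0$, depending only on $\gamma,r,\alpha,R,L,\delta$, such that
\[
\mathcal{R}\big(\varphi_{n,K},\,Mn^{-8/11}\big)\le\gamma,\qquad n\ge n_0 .
\]
\end{theorem}

\begin{remark}
The exponent can be guessed as follows. Suppose that the boundary is covered with dents of width $h$ and depth $h^2$. The sample locates the boundary to within $n^{-2/3}$ and its direction to within $n^{-1/3}$. About $nh^2$ pairs of observations at distance $h$ are compatible with this information. Their strips, of area $h^3$ each, should hold about $n^2h^5$ further observations, and the dents remove about $n^3h^8$ of them. This deficit matches the standard deviation $nh^{5/2}$ when $h^2=n^{-8/11}$.
\end{remark}

The second theorem shows that no test has a better rate.

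\begin{theorem}\label{lower}
In the setting of Theorem \ref{upper}, for every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all large $n$, every test $\varphi$ based on $n$ observations has
\[
\mathcal{R}\big(\varphi,\,c_\gamma n^{-8/11}\big)\ge1-\gamma .
\]
This remains true if $\mathcal{P}$ is restricted to uniform distributions and the null hypothesis to convex sets.
\end{theorem}

\begin{remark}
Together, the theorems show that the rate does not improve when the density is known to be uniform. We have made no attempt to optimize the constants or to adapt to an unknown $r$. Both proofs use that the boundary is a curve, and we make no claim about higher dimensions.
\end{remark}

\section{Proofs}\label{sec:proofs}

\noindent{\bf Proof of Theorem \ref{upper}.}
Proposition \ref{prop:stab} bounds $D_\alpha(S)$ by the defects that the test looks for. Propositions \ref{prop:strips} and \ref{prop:necks} show that (T2) and (T3) find them.

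We fix $P_X\in\mathcal{P}$ and condition on a sample $\X^1$ that satisfies (\ref{vc}). All bounds, including the terms $o(1)$, are uniform in both. We assume $\alpha<\infty$ and treat $\alpha=\infty$ at the end.

\begin{lemma}\label{lem:empty}
Let $\oB(z,\rho)$ be empty, with $r/2\le\rho\le\alpha$.
\begin{itemize}
\item[(a)] $d(z,S)\ge\rho-C\Delta$.
\item[(b)] If $s\in\partial S$ and $\|s-z\|\le\rho+t$, with $\Delta\le t\le1$, then $\|z-s-\rho\eta(s)\|\le C\sqrt t$.
\end{itemize}
\end{lemma}

\begin{proof}
If $d(z,S)\le\rho-t$ with $t\le r/4$, some ball of radius $r$ contained in $S$ has its centre within $r+\rho-t$ of $z$. It meets $\oB(z,\rho)$ in area at least $ct^{3/2}$. By (\ref{vc}), an empty ball meets $S$ in area at most $C\log n/n$. This gives (a).

By (a) and (R), $\|z-s+r\eta(s)\|\ge r+\rho-C\Delta$. Squaring gives $\langle z-s,\eta(s)\rangle\ge\rho-Ct$. Hence $\|z-s-\rho\eta(s)\|^2\le(\rho+t)^2-2\rho(\rho-Ct)+\rho^2\le Ct$.
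\end{proof}

We have $A_0\subset S$, and by (a) every point of $S\setminus A_0$ is within $C\Delta$ of $\partial S$. For $x\in S$, the ball $B(x,\ell)$ meets $S$ in area at least $c\ell^2$ and $S\setminus A_0$ in area at most $C\ell\Delta$. So (\ref{vc}) and the Lipschitz condition give $|p/\hat p-1|\le n^{-1/5}$ on $S$. Given the first four samples, $T(\omega)-Z(\omega)$ thus has mean at most $n^{-1/5}\int_S\omega$ in absolute value and variance at most $Cn^{-1}\int_S\omega^2$. Therefore
\begin{equation}\label{cheb}
\Prob\big(|T(\omega)-Z(\omega)|\ge\beta\big)\le\frac{C\,\E\int_S\omega^2}{n\beta^2}+\frac{C\,\E\int_S\omega}{n^{1/5}\beta}.
\end{equation}
Since $\mu(S\setminus A_0)\le C\Delta$, it follows in particular that
\begin{equation}\label{hull}
\Prob\big(|T(\one_{A\setminus A_0})-\mu(A\setminus S)|\ge n^{-4/5}/2\big)\le Cn^{3/5}\Delta=o(1).
\end{equation}

Next we describe the charts. By Lemma \ref{lem:empty}, $o_j$ is within $C\Delta$ of some $s\in\partial S$ with $\|\nu_j-\eta(s)\|\le C\sqrt\Delta$. Conversely, given $s\in\partial S$, slide $\oB(s+r\eta(s)/2,r/2)$ in the direction $-\eta(s)$ until it touches $\X^1$. It moves by at most $C\Delta$. The point touched is extreme and lies outside $\oB(s+r\eta(s),r)$, so it is within $C\sqrt\Delta=o(\ell)$ of $s$. Thus every boundary point is within $\ell$ of some $o_j$. Since the $o_j$ are separated, $J\le C/\ell$ and the balls $B(o_j,C\ell)$ have bounded overlap.

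In chart $j$, and within a fixed distance of the origin, $S=\{t\le g(u)\}$ with $|g''|\le C$ almost everywhere. For $u=O(\ell)$ we have $g(u)=O(\ell^2)$ and $g'(u)=O(\ell)$. We omit the index $j$ while working in one chart. Put $f(u)=g(u)-u^2/(2\alpha)$ and $U=[-4\ell,4\ell]$. The failure of $f$ to be concave is measured by
\[
v(u,h',h'')=\frac{h''f(u-h')+h'f(u+h'')}{h'+h''}-f(u),\qquad
V_k(u)=\frac1{h_k^2}\int_{h_k}^{2h_k}\!\!\int_{h_k}^{2h_k}v(u,h',h'')_+\,dh'dh'' ,
\]
for $u\in U$ and all $k\in\mathbb{Z}$ with $h_k\le\ell$. Note that $|v|\le Ch_k^2$ in this integral. Let $\mathcal{V}_k$ be the sum of $\int_UV_k$ over all charts. The next lemma produces a sandwich of the kind studied in \cite{Baron94}.

\begin{lemma}\label{lem:sandwich}
In each chart there is a continuous function $w$ on $U$, with $0\le w\le C\ell^2$ and $\int_Uw\le C\sum_k\int_UV_k$, such that the least concave majorant of $f-w$ on $U$ is at most $f+w$.
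\end{lemma}

\begin{proof}
Put
\[
w_0=\sum_kV_k,\qquad w_1(x)=\sum_k\frac1{h_k}\int_{U\cap[x-20h_k,\,x+20h_k]}V_k .
\]
We shall prove that, for $x<y$ in $U$ and $z=\lambda x+(1-\lambda)y$ with $0<\lambda<1$,
\begin{equation}\label{three}
\lambda f(x)+(1-\lambda)f(y)-f(z)\le w_0(z)+C\lambda w_1(x)+C(1-\lambda)w_1(y).
\end{equation}
Then $w=w_0+Cw_1$ has all the stated properties, because the least concave majorant of a function on an interval is the supremum of its chords.

Consider the following Markov chain $(Y_i)$ in $(x,y)$, started at $z$. At position $u$, let $k(u)$ be the integer $k$ with $4h_k\le\min(u-x,y-u)<8h_k$. Draw $h',h''$ independently and uniformly from $[h_k,2h_k]$. Move to $u-h'$ with probability $h''/(h'+h'')$, and to $u+h''$ otherwise. This is a bounded martingale whose steps are comparable to its distance from $\{x,y\}$. So it converges to $x$ with probability $\lambda$ and to $y$ otherwise. The left side of (\ref{three}) is therefore at most
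\[
\sum_{i\ge0}\E\,V_{k(Y_i)}(Y_i).
\]
The term $i=0$ is at most $w_0(z)$.

Call time $i$ a $k$-visit to $x$ if $Y_i-x\le y-Y_i$ and $k(Y_i)=k$. In that case $Y_{i+1}$ lies in $[x,x+10h_k]$, has conditional density at most $1/h_k$, and satisfies $|k(Y_{i+1})-k|\le1$. The conditional expectation of the next term is thus at most twice the sum of the terms $k-1$, $k$, $k+1$ of $w_1(x)$.

To count these visits, let $\phi$ vanish at $x$ and $y$, with $\phi''=-\one_{[x,x+10h_k]}$ on $(x,y)$. This function is concave and nonnegative. The Green function of $(x,y)$ at $(z,u)$ is at most $\lambda(u-x)$, so $\phi(z)\le50\lambda h_k^2$. The supermartingale $\phi(Y_i)$ decreases in conditional mean by at least $h_k^2/2$ at each $k$-visit to $x$. Hence the expected number of such visits is at most $100\lambda$. Summing over $k$, and arguing in the same way at $y$, gives (\ref{three}).
\end{proof}

In a chart, let $B_{a,b}$ be the open ball of radius $\alpha$ and centre $(a,\alpha+b)$, and put
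\[
q_{a,b}(u)=b+\frac{(u-a)^2}{2\alpha},\qquad q^*_{a,b}(u)=2\alpha+b-\frac{(u-a)^2}{2\alpha}.
\]
Since $\ell^4=1/n$, for $a,u=O(\ell)$ we have
\begin{equation}\label{parab}
q_{a,b}(u)+\tfrac Cn<t<q^*_{a,b}(u)-\tfrac Cn
\ \Longrightarrow\ (u,t)\in B_{a,b}\ \Longrightarrow\
q_{a,b}(u)<t<q^*_{a,b}(u).
\end{equation}
Suppose that an empty ball $B_{a,b}$ contains a point $(u,t)$ with $|u|\le8\ell$ and $g(u)\le t\le g(u)+\ell^2$. By Lemma \ref{lem:empty}, its centre is $(0,\alpha)+O(\ell)$ and is at distance $\alpha+O(\ell^2)$ from $(u,g(u))$. So $|a|\le C_2\ell$ and $|b|\le C_2\ell^2$ for a constant $C_2$. Let $\mathcal{F}$ be the compact set of all $(a,b)$ within these bounds for which $B_{a,b}$ is empty, and let
\[
m(u)=\min_{(a,b)\in\mathcal{F}}q_{a,b}(u).
\]

\begin{lemma}\label{lem:m}
If $\mu(A\setminus S)\le n^{-4/5}$, then in each chart $\mathcal{F}\ne\emptyset$ and
\begin{equation}\label{mbounds}
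\int_U(m-g)_+\le C\mu(Q_j\cap A\setminus S),\qquad v(u,h',h'')\le(m-g)_+(u)+C\Delta
\end{equation}
for $u\in U$ and $0<h',h''\le2\ell$.
\end{lemma}

\begin{proof}
By the choice of $C_2$ and (\ref{parab}), the points with $u\in U$ and $g(u)<t<\min(m(u),g(u)+\ell^2)$ belong to $A\setminus S$, where $m=\infty$ if $\mathcal{F}=\emptyset$. As $n^{-4/5}=o(\ell^3)$, this forces $\mathcal{F}\neq\emptyset$. Then $m-g\le C\ell^2$, and the first bound follows. Lemma \ref{lem:empty}(a) gives $g\le m+C\Delta$ on $[-8\ell,8\ell]$. The second bound follows because $m(u)-u^2/(2\alpha)$ is concave.
\end{proof}

A set can also fail to be $\alpha$-convex because two distant parts of it are too close. A \emph{neck} at $o_j$ is a pair $x,y\in S$ such that
\[
\|x-o_j\|\le5\ell,\qquad \|x-y\|\le2\alpha,\qquad \oB\big((x+y)/2,\,\alpha-C_3\ell^2\big)\text{ is empty},
\]
where $C_3$ is fixed in the next proof. Let $\theta_j$ be the maximum of $2\alpha-\|x-y\|$ over the necks at $o_j$, or zero if there is none.

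\begin{proposition}\label{prop:stab}
If $\mu(A\setminus S)\le n^{-4/5}$, then
\[
D_\alpha(S)\le C\Big(\eps+\sum_{k\ge0}\mathcal{V}_k+\ell\sum_{j=1}^J\theta_j\Big).
\]
\end{proposition}

\begin{proof}
We choose a family of balls in each chart and take the complement of their union.

\emph{Step 1: the balls of one chart.} Let $w$ be given by Lemma \ref{lem:sandwich}, and put
\[
e=e_j=\frac1\ell\int_U\big((m-g)_++w\big)=O(\ell^2).
\]
Choose $u_-\in[-4\ell,-3\ell]$ and $u_+\in[3\ell,4\ell]$ at which $(m-g)_++w\le e$. Let $(a_\pm,b_\pm)\in\mathcal{F}$ attain $m(u_\pm)$, and write $B_\pm,q_\pm,q_\pm^*$ for the corresponding balls and parabolas. The affine function $q_+-q_-$ is nonnegative at $u_-$ and nonpositive at $u_+$, so $a_-\le a_+$.

On $[u_-,u_+]$ let $g_0=\min(g-w,q_-,q_+)$. Let $g_1$ equal $g_0$ in the interior and $m$ at the two endpoints. Then $g_0\le g_1\le g_0+e$. Define
\[
b_i(a)=\max_{u_-\le u\le u_+}\Big(g_i(u)-\frac{(u-a)^2}{2\alpha}\Big),\qquad i=0,1,
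\]
so that $b_0\le b_1\le b_0+e$. Write $B_a,q_a,q_a^*$ for the ball and parabolas with parameters $(a,b_1(a))$. Since $q_\pm\ge g_1$ with equality at $u_\pm$, we have $b_1(a_\pm)=b_\pm$. Moreover, $b_1$ is $C\ell$-Lipschitz on $[a_-,a_+]$. The balls of the chart are the $B_a$ with $a_-\le a\le a_+$.

Let $S'$ be the complement of the union of the balls of all charts and of all open balls of radius $\alpha$ that miss $S$. It is $\alpha$-convex.

\emph{Step 2: the area of $S'\setminus S$.} The function $\inf_{a\in\mathbb{R}}q_a(u)-u^2/(2\alpha)$ is the least concave majorant of $g_1(u)-u^2/(2\alpha)$ on $[u_-,u_+]$. For $a>a_+$, the function $q_a-q_+$ is decreasing and nonnegative at $u_+$, so such $a$ can be dropped from the infimum. The same holds for $a<a_-$. As $g_1\le g-w+e$, Lemma \ref{lem:sandwich} gives
\begin{equation}\label{cover}
\min_{a_-\le a\le a_+}q_a\le g+w+e\qquad\text{on }[u_-,u_+].
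\end{equation}

A point of $S'\setminus S$ has the form $z=s+\rho\eta(s)$, with $s\in\partial S$ and $0<\rho<\alpha$. Take a chart with $\|s-o_j\|\le\ell$, and let $z_+$ be the centre of its ball $B_+$. Then $\|s-z_+\|=\alpha+O(\ell^2)$ and $z_+-s=\alpha\eta(s)+O(\ell)$, so
\[
\|z-z_+\|^2\le\alpha^2+C\ell^2-\rho(2\alpha-C\ell-\rho).
\]
Since $z\notin B_+$, we get $\rho\le C\ell^2$. Thus $z=(u,t)$ with $|u|\le2\ell$. By (\ref{parab}) and (\ref{cover}), $g(u)<t\le g(u)+w(u)+e+C/n$. Hence
\begin{equation}\label{out}
\mu(S'\setminus S)\le C\ell\sum_j(e_j+1/n).
\end{equation}

\emph{Step 3: the area of $S\setminus S'$.} Fix a chart. The balls $B_\pm$ are empty, so they meet $S$ in area at most $C\log n/n$. Let $z=(u,t)\in S$ lie in a ball $B_a$ of the chart but not in $B_-\cup B_+$. It is closer to the centre of $B_a$ than to those of $B_\pm$. Since $|b_1(a)-b_\pm|\le C\ell|a-a_\pm|$, this gives $|u|\le C\ell$. By (\ref{parab}), outside a set of area $C\ell/n$ one of the following two cases occurs.

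\emph{Lower case:} $q_a(u)<t<\min(q_-(u),q_+(u))$. The function $q_a-q_+$ is nondecreasing and nonnegative at $u_+$, so $u<u_+$. In the same way $u>u_-$. Then $t>g_0(u)$, and therefore $g(u)-w(u)<t\le g(u)$. These points have area at most $\ell e$.

\emph{Upper case:} $\max(q_-^*(u),q_+^*(u))<t<q^*(u)$, where $q^*=\max_{a_-\le a\le a_+}q_a^*$. We claim that
\begin{equation}\label{band}
\vartheta:=q^*(u)-e-t\le2\theta_j+C/n .
\end{equation}
Suppose that $\vartheta>0$. Let $a$ now attain $q^*(u)$, and put $b=b_0(a)$. Let $u_x$ attain the maximum that defines $b_0(a)$, and put $x=(u_x,g_0(u_x))$. Then $x\in S$, $\|x-o_j\|\le5\ell$ and
\[
q_{a,b}(u_x)=g_0(u_x)\le q_\pm(u_x),\qquad q^*_{a,b}(u)\ge t+\vartheta>q^*_\pm(u).
\]
Subtracting these inequalities gives
\[
(u_x-a)^2+(u-a)^2<(u_x-a_\pm)^2+(u-a_\pm)^2 .
\]
So $(u_x+u)/2$ is closer to $a$ than to $a_\pm$, and hence lies in $[a_-,a_+]$. The midpoint $(x+z)/2$ has height $\alpha+O(\ell^2)$, so it is within $C\ell^2$ of the segment joining the centres of $B_-$ and $B_+$. That segment has length $O(\ell)$ and its ends are at distance at least $\alpha$ from $\X^1$. All its points are therefore at distance at least $\alpha-C\ell^2$ from $\X^1$. Thus $\oB((x+z)/2,\alpha-C_3\ell^2)$ is empty for a suitable constant $C_3$.

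By (\ref{parab}), the distances from $(a,\alpha+b)$ to $x$ and to $z$ are at most $\alpha+C/n$ and $\alpha-\vartheta/2+C/n$. So $\|x-z\|\le2\alpha-\vartheta/2+C/n$. Either $\vartheta\le C/n$ or $(x,z)$ is a neck, and (\ref{band}) holds in both cases. The points of the upper case thus have area at most $C\ell(e+\theta_j+1/n)$. Summing over the charts,
\begin{equation}\label{in}
\mu(S\setminus S')\le C\sum_j\Big(\frac{\log n}{n}+\ell e_j+\ell\theta_j\Big).
\end{equation}

Finally, $J\log n/n\le Cn^{-3/4}\log n\le\eps$. By Lemmas \ref{lem:sandwich} and \ref{lem:m}, $\ell\sum_je_j\le Cn^{-4/5}+C\sum_k\mathcal{V}_k$. Also $\sum_{k<0}\mathcal{V}_k\le C\sum_{k<0}h_k^2\le C\eps$. The result follows from (\ref{out}) and (\ref{in}).
\end{proof}

We turn to the statistics of rule (T2).

\begin{proposition}\label{prop:strips}
\begin{itemize}
\item[(a)] For $K\ge1$, $\ \sum_{k\ge0}\Prob\big(|T(\omega_k)-Z(\omega_k)|\ge K\beta_k\big)\le CK^{-2}+o(1)$.
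\item[(b)] There is a constant $C_4$ such that, if $K\ge 1$, $\mu(A\setminus S)\le n^{-4/5}$ and $\mathcal{V}_k\ge C_4K\tau_k$, then $\Prob(Z(\omega_k)\le2K\beta_k)=o(1)$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $h,\tau,\beta,\omega$ for $h_k,\tau_k,\beta_k,\omega_k$. The \emph{depth} of $(u,t)$ in a chart is $g(u)-t$. By (ii), the points of $S$ that occur in admissible pairs have depth between $0$ and $C\Delta$. Each strip has area at most $2h\tau$.

(a) The admissible pairs in $S^2$ have measure at most $C\ell h\Delta^2$ in each chart. Hence
\begin{equation}\label{mass1}
\E\int\omega\le Cn^2h^2\tau\Delta^2 .
\end{equation}
For $h\le H$ we can do better. Let $s$ be the depth of $x$ and $s_1=q_{xy}'(u_x)-g'(u_x)$. On one half of $[u_x-H,u_x+H]$ we have $g(u)-q_{xy}(u)\ge s+|s_1||u-u_x|-CH^2$. The region in (iii) therefore meets $S$ in area at least $H(s+|s_1|H/2-CH^2)$. Since $nH^3=1$, condition (iii) holds with probability at most $C\exp(-cs/H^2-c|s_1|/H)$. In the variables $(u_x,u_y,s,s_1)$ the measure on pairs has density $u_y-u_x\le4h$. So the expected measure of the admissible pairs is at most $C\ell h^2H^3$ in each chart, and
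\begin{equation}\label{mass2}
\E\int\omega\le Cnh^3\tau\qquad(h\le H).
\end{equation}

Now fix a chart and a point $z$. Given one point of a pair, the condition that the strip contains $z$ confines the other point to a set of area $Ch\tau$. The admissible pairs in $S^2$ whose strip contains $z$ thus have measure at most $Ch^2\tau\Delta$. Expand the square of their number, according to whether two pairs share two, one or no observations. Using the bounded overlap of the charts and $\tau\le\Delta$, we get
\[
\E\int\omega^2\le C(1+nh\tau+n^2h^2\tau\Delta)\,\E\int\omega\le C(1+n^2h^2\tau\Delta)\,\E\int\omega .
\]
If $h\le H$ then $n^2h^2\tau\Delta=o(1)$. Since $n^4\eps^{11/2}=1$, (\ref{mass2}) gives
\[
\frac{\E\int\omega^2}{n\beta^2}\le\frac{C}{n^4h\tau^5}=C\,\frac{(k+1)^{10}}{2^k}.
\]
There are $O(\log n)$ values of $k$, and $\tau\ge c\eps/\log^2n$. If $h>H$, (\ref{mass1}) gives
\[
\frac{\E\int\omega^2}{n\beta^2}\le\frac{C\Delta^2}{n^3H^2\tau^5}+\frac{C\Delta^3}{n\tau^4}\le n^{-1/33}(\log n)^C .
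\]
For every $h$, (\ref{mass1}) also gives
\[
\frac{\E\int\omega}{n^{1/5}\beta}\le \frac{C\Delta^2}{n^{1/5}\tau^2}\le n^{4/33-1/5}(\log n)^C .
\]
Insert these bounds in (\ref{cheb}) and sum over $k$ to obtain (a).

(b) Fix a chart, $u\in U$ and $h',h''\in[h,2h]$ such that $v=v(u,h',h'')\ge4\tau$. Put $\bar v=\min(v,\Delta)\ge4\tau$. Take $x,y\in S$ with abscissae $u-h'$, $u+h''$ and depths in $[0,\bar v/2]$. They satisfy (i) and (ii). Their depths are $O(h^2)$, so for $h\le H$ we have $|q_{xy}-g|\le CH^2$ on $[u_x-H,u_x+H]$. Let $C_1$ be this last constant. Then the region in (iii) misses $S$, and the pair is admissible whatever $\X^2$ is.

For such a pair $q_{xy}(u)\ge g(u)+v/2\ge g(u)+2\tau$. So the section of its strip at $u$, which has length $\tau$, lies above the graph of $g$. Integrating over the two depths and over $(u,h',h'')$,
\[
\E\big(Z(\omega)\mid\X^2\big)\ge\delta^2n^2\tau^2\sum_j\int_U\int_h^{2h}\!\!\int_h^{2h}\bar v\,\one_{\{v\ge4\tau\}}\,dh'dh''du .
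\]
By (\ref{mbounds}), $v_+\le4\tau+(m-g)_+(u)+C\bar v\one_{\{v\ge4\tau\}}$, and the sum of $\int_U(m-g)_+$ over the charts is at most $Cn^{-4/5}\le\tau$. Therefore
\[
\E\big(Z(\omega)\mid\X^2\big)\ge cn^2h^2\tau^2(\mathcal{V}_k-C\tau)\ge4K\beta
\]
if $C_4$ is large enough.

Given $\X^2$, the variable $Z(\omega)$ is a sum over $\X^3\times\X^4$ of a kernel with values in $[0,Ch\tau]$. When one argument is fixed, the kernel vanishes outside a set of area $Ch\Delta$. The conditional variance is thus at most $Ch\tau(1+nh\Delta)$ times the conditional mean. By Chebyshev's inequality,
\[
\Prob(Z(\omega)\le2K\beta)\le\frac{Ch\tau(1+nh\Delta)}{\beta}=\frac{C}{n^2h\tau^2}+\frac{C\Delta}{n\tau^2}\le n^{-2/11}(\log n)^C .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:necks}
If $\sum_j\theta_j\one_{\{\theta_j\ge2\eps\}}\ge\eps/\ell$, then (T3) occurs with probability $1-o(1)$.
\end{proposition}

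\begin{proof}
For each $j$ with $\theta_j\ge2\eps$, take a neck $(x_j,y_j)$ that attains $\theta_j$. We apply Lemma \ref{lem:empty} to the empty ball around its midpoint. Part (a) gives $\theta_j\le C\ell^2$ and a point $s_j\in\partial S$ within $C\ell^2$ of $y_j$. Part (b) then gives $x_j=s_j+2\alpha\eta(s_j)+O(\ell)$. Since $\eta$ is Lipschitz, $\|y_i-y_j\|\le\ell$ implies $\|o_i-o_j\|\le C\ell$. Clearly $\|x_i-x_j\|\le\ell$ implies the same.

Let $N_j$ be the set of vectors of length at most $\sigma$ whose component along $y_j-x_j$ is at most $\theta_j/8$ in absolute value. Put $E_j=S\cap(x_j+N_j)$ and $E_j'=S\cap(y_j+N_j)$. The set $N_j$ is centrally symmetric, and $x_j$ lies in a ball of radius $r$ inside $S$. So $E_j$ contains one half of $x_j+N_j$, up to an area $C\sigma^3$. Since $\sigma^2=o(\eps)$ and $\theta_j=o(\sigma)$, both $E_j$ and $E_j'$ have area at least $c\theta_j\sigma$.

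For $x\in E_j$ and $y\in E_j'$,
\[
\|x-y\|\le2\alpha-\tfrac34\theta_j+C\sigma^2\le2\alpha-\eps ,
\]
and $(x+y)/2$ is within $\sigma$ of $(x_j+y_j)/2$. Since $\ell^2=o(\sigma)$, rule (T3) applies as soon as $\X^3$ meets $E_j$ and $\X^4$ meets $E_j'$ for some $j$. For each $j$ this has probability at least
\[
c\min(1,n\theta_j\sigma)^2\ge c\,\theta_j\min(\ell^{-2},n^2\eps\sigma^2)=c\,\theta_j\,n^{1/2}.
\]
The number of $j$ for which it happens has mean at least $cn^{1/2}\eps/\ell=cn^{1/44}$. If $\|o_i-o_j\|>C\ell$, then $E_i\cap E_j=E_i'\cap E_j'=\emptyset$, and the events for $i$ and $j$ are negatively correlated. So the variance of this number is at most $C$ times its mean, and Chebyshev's inequality concludes the proof.
\end{proof}

We can now bound the two errors. Suppose first that $S$ is $\alpha$-convex. Then $A\subset S$, and by (\ref{hull}) rule (T1) applies with probability $o(1)$.

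For $s\in\partial S$, a limit of separating balls is an open ball of radius $\alpha$ that misses $S$ and has $s$ on its boundary. By (R) it must be $\oB(s+\alpha\eta(s),\alpha)$. In each chart this gives $g''\le(1+g'^2)^{3/2}/\alpha$, that is, $f''\le C\ell^2$ almost everywhere on $[-8\ell,8\ell]$. For an admissible pair in $S^2$ it follows that $q_{xy}\le g+C/n$ between $u_x$ and $u_y$. As $C/n<\tau_k$, every strip lies in $S$ and $Z(\omega_k)=0$. By Proposition \ref{prop:strips}(a), rule (T2) applies with probability at most $CK^{-2}+o(1)$.

Rule (T3) cannot apply, by the usual bound on the convexity defect \cite{Attali13}. Indeed, let $x,y$ be as in (T3), with midpoint $z$, and put $\rho=d(z,S)<\alpha$. Lemma \ref{lem:empty}(a) gives $\alpha-\rho\le3\sigma$. If $s\in S$ is nearest to $z$, the point $z'=s+\alpha\eta(s)$ is at distance $\alpha-\rho$ from $z$. Hence
\[
\alpha^2\le\frac{\|x-z'\|^2+\|y-z'\|^2}{2}=(\alpha-\rho)^2+\frac{\|x-y\|^2}4\le9\sigma^2+(\alpha-\eps/2)^2,
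\]
which contradicts $\sigma^2=o(\eps)$.

Suppose next that $D_\alpha(S)\ge M\eps$. If $\mu(A\setminus S)>n^{-4/5}$, rule (T1) applies with probability $1-o(1)$ by (\ref{hull}). Otherwise, if $\mathcal{V}_k\ge C_4K\tau_k$ for some $k\ge0$, rule (T2) applies with probability at least $1-CK^{-2}-o(1)$ by Proposition \ref{prop:strips}. In the remaining case $\sum_{k\ge0}\mathcal{V}_k\le2C_4K\eps$, and Proposition \ref{prop:stab} gives $\ell\sum_j\theta_j\ge(cM-CK)\eps$. The indices with $\theta_j<2\eps$ contribute at most $C\eps$. So Proposition \ref{prop:necks} applies if $M$ is a large multiple of $K$.

Adding the probability that (\ref{vc}) fails, the risk is at most $CK^{-2}+o(1)$. This proves the theorem for $\alpha<\infty$.

For $\alpha=\infty$, use Lemma \ref{lem:empty} with $\rho=r/2$ only, and read open half-plane for ball of radius $\alpha$. In a chart, take $q_{a,b}(u)=b-au$, $B_{a,b}=\{t>q_{a,b}(u)\}$ and $b_i(a)=\max_u(g_i(u)+au)$. An empty half-plane contains an empty ball of radius $r/2$ tangent to its boundary at any given point. So it penetrates $S$ by at most $C\Delta$, and its inner normal is $\eta(s)+O(\ell)$ whenever it comes within $\ell^2$ of $s\in\partial S$. Being an increasing union of empty balls, it meets $S$ in area at most $C\log n/n$. Lemma \ref{lem:m} therefore holds as before.

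In Step 2 of Proposition \ref{prop:stab}, $B_+$ contains $s+\rho\eta(s)$ for all $\rho\ge C\ell^2$. In Step 3 only the lower case occurs. So that proposition holds with $\theta_j=0$, and (T3) is not needed. Under the null hypothesis $g$ is concave, so the strips lie in $S$. The remaining arguments are unchanged. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.}
The null sets in our construction are convex and $D_\alpha$ is nondecreasing in $\alpha$, so we may assume $\alpha<\infty$. We let the statistician observe a Poisson process of intensity $\Lambda=2n/(\pi r^2)$ on $S$. With probability $1-o(1)$, uniformly on $\mathcal{S}$, it has at least $n$ points, and $n$ of them chosen at random form a uniform sample. It thus suffices to prove the bound in the Poisson model.

In this proof $H=\Lambda^{-1/3}$ and $h=c_*H^{1/11}$, where $c_*>0$ is chosen at the end. Other constants do not depend on $c_*$. We perturb a disc at two scales. A random cubic at scale $H$ hides the position of the boundary, and bumps at scale $hH$ carry the difference between the hypotheses.

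Fix $\rho_0\in(r,R)$. Take a smooth function $\psi$, supported in $(-1,1)$, with
\begin{equation}\label{psi}
\int\psi=0,\qquad \Big|\frac1{\rho_0}-\psi''\Big|<\frac1r,\qquad \frac1{\rho_0}-\psi''(0)<-\frac1\alpha .
\end{equation}
To obtain it, let $\psi''$ be a narrow nonnegative spike at $0$, of height between $1/\rho_0+1/\alpha$ and $1/\rho_0+1/r$, plus a uniformly small correction that makes it orthogonal to $1,u,u^2$. Let $\psi_j$, $1\le j\le\lfloor1/h\rfloor$, be translates of $h^2\psi(u/h)$ whose centres are $2h$ apart and whose supports lie in $[-1,1]$. Let $\chi$ be smooth and supported in $(-2,2)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

Let $\kappa\in(0,1)$ be a small constant, and let $\nu_0$ be uniform on ten points of $(0,\kappa)$. Obtain $\nu_1$ by adding to $\nu_0$ a small positive multiple of the divided difference measure on these ten points and the point $1$. Then $\nu_1$ is a probability measure with an atom at $1$, and it has the same moments as $\nu_0$ up to order nine. The characteristic functions therefore satisfy
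\begin{equation}\label{match}
|\hat\nu_1(\zeta)-\hat\nu_0(\zeta)|\le C\min(1,|\zeta|^{10}).
\end{equation}
For $i=0,1$, let $\Pi_i$ be the law of the random function
\[
g(u)=\chi(u)\Big(a_0+a_1u+a_2u^2+a_3u^3+\sum_j\xi_j\psi_j(u)\Big),\qquad |u|\le2 .
\]
Here the $\xi_j$ have law $\nu_i$, the vector $a=(a_0,\ldots,a_3)$ has a fixed smooth density $\phi$, and all are independent. We take the support of $\phi$ so small that the cubic and its first two derivatives are bounded by $\kappa/2$ on $[-2,2]$. Then $|g|\le g^*:=\kappa\chi$ for large $n$.

For a point with polar coordinates $(\rho,\vartheta)$, put
\[
u=\frac{\rho_0\vartheta}{H},\qquad t=\frac{\rho^2-\rho_0^2}{2\rho_0H^2}.
\]
In these coordinates the process has unit intensity. The range of $u$ contains $N_*=\lfloor\pi\rho_0/(2H)\rfloor$ disjoint cells of length $4$, each identified with $[-2,2]$. Under hypothesis $i$, and independently in each cell, let $G=g^*$ with probability $1/2$, and draw $G$ from $\Pi_i$ otherwise. Put $G=0$ outside the cells, and let $S=\{t\le G(u)\}$.

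\begin{lemma}\label{lem:sep}
If $\kappa$ is small and $n$ is large, then $S\in\mathcal{S}$ under both hypotheses, and $S$ is convex under hypothesis $0$. Under hypothesis $1$, $D_\alpha(S)\ge ch^2H^2$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The curve $\partial S$ tends to the circle of radius $\rho_0$ in the $C^1$ sense. Its curvature is $1/\rho_0-G''+o(1)$, uniformly. On a bump with $\xi_j=1$, $G''$ is the rescaled $\psi''$ plus $O(\kappa)$, and elsewhere $G''=O(\kappa)$. So the curvature is positive under hypothesis $0$. By (\ref{psi}), it is always bounded in absolute value by a constant smaller than $1/r$. Hence
\[
|\langle y-x,\eta(x)\rangle|\le\|y-x\|^2/(2r),\qquad x,y\in\partial S .
\]
For points within a small fixed distance this follows from the curvature bound, and for the others from the convergence to the circle. It says that the two open balls of radius $r$ tangent at $x$ miss $\partial S$, which gives (R).

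Consider the boundary point at the centre of a bump with $\xi_j=1$, and use Cartesian coordinates with this origin and the outer normal as vertical direction. By (\ref{psi}) there are a constant $\beta>1/\alpha$ and a length $b=chH$ such that, in $B(0,2b)$, the set $S$ is the subgraph of a function $f$ with $\beta u^2/2\le f(u)\le Cu^2$. These balls are disjoint for different bumps. Let $S'$ be $\alpha$-convex. We claim that
\begin{equation}\label{dent}
\mu\big((S\triangle S')\cap B(0,2b)\big)\ge\iota^2b^3
\end{equation}
for a small constant $\iota>0$.

If not, $S'$ contains points $x_\pm$ with abscissae within $\iota b$ of $\pm b$, lying at most $\iota b^2$ below the graph. It also contains a point $x_0$ within $b/2$ of $(0,-b)$. Moreover, it misses a point $z$ with abscissa within $\iota b$ of $0$, lying at most $\iota b^2$ above the graph. Some ball $\oB(z+y,\alpha)$ contains $z$ and misses $S'$. Thus $\|y\|=\alpha+O(b)$ and
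\[
2\langle y,x-z\rangle\le\|x-z\|^2,\qquad x\in\{x_-,x_+,x_0\}.
\]
The inequalities for $x_\pm$ show that the horizontal component of $y$ is $O(b)$. The one for $x_0$ then shows that its vertical component is $\alpha+O(b)$. Combine the inequalities for $x_\pm$ with the convex weights that cancel the horizontal components of $x_\pm-z$. This gives $\alpha\beta b^2\le(1+O(\iota)+O(b))b^2$, which is false for small $\iota$. So (\ref{dent}) holds.

The cells are independent, so with probability $1-o(1)$ at least $cN_*/h$ bumps have $\xi_j=1$. Summing (\ref{dent}) over them proves the lemma.
\end{proof}

It remains to show that the two hypotheses cannot be told apart. Let $\mathbb{Q}_i$ be the law, under hypothesis $i$, of the observed points in the box $\{|u|\le2,\ |t|\le1\}$ of one cell.

\begin{proposition}\label{prop:chi}
$\displaystyle\int\Big(\frac{d\mathbb{Q}_1}{d\mathbb{Q}_0}-1\Big)^2d\mathbb{Q}_0\le Ch^{11}$.
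\end{proposition}

The proof needs a bound on the probability that a random signed measure gives a large integral to a bump while nearly annihilating all cubics.

\begin{lemma}\label{lem:jumps}
Let $N$ be a Poisson variable with fixed mean. Let $u_1,u_2,\ldots$ have a fixed bounded density on $[-2,2]$, and let $J_1,J_2,\ldots$ have density $1/(2x^2)$ on $|x|>1$, all independent. Put
\[
Y=\sum_{i\le N}J_i\,(1,u_i,u_i^2,u_i^3),\qquad \zeta=\sum_{i\le N}J_i\,\psi_j(u_i).
\]
Then, for every $j$ and all $0<z\le1\le y$,
\[
\Prob(\|Y\|\le y,\ |\zeta|\ge z)\le C(y/z)^9h^{12}.
\]
\end{lemma}

\begin{proof}
We first write the measure with mass $J_i$ at $u_i$ as a sum of $N$ terms $\lambda[I]$. Initially all indices are active. At each step let $I$ consist of five active indices, or of all of them if fewer remain. Choose $i\in I$ minimizing $|J_i\pi_{I,i}|$. Subtract from the current measure the multiple $\lambda[I]$ that removes its mass at $u_i$, and make $i$ inactive. If the current masses are bounded by $2^s|J_l|$, then $|\lambda|\le2^s|J_l\pi_{I,l}|$ for all $l\in I$, and the new masses are bounded by $2^{s+1}|J_l|$. So every term satisfies
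\[
|\lambda|\le2^N|J_l\pi_{I,l}|,\qquad l\in I.
\]

The steps with $|I|=5$ do not change the moments of order at most three. In each of the at most four other steps, $\lambda$ is the integral of the polynomial $\prod_{l\in I\setminus\{i\}}(u-u_l)$ against the current measure, and the step changes these moments by $O(|\lambda|)$. Hence $|\lambda|\le C\|Y\|$ when $|I|\le4$.

If $|\zeta|\ge z$, some term has $|\lambda\psi_j[I]|\ge z/N$. On the event of the lemma there is therefore a set $I$, with $k=|I|\le5$, such that
\begin{equation}\label{big}
|J_l|\ge t_l:=\frac{z}{4^N|\psi_j[I]\,\pi_{I,l}|}\quad(l\in I),
\qquad\text{and}\qquad |\psi_j[I]|\ge\frac{z}{CNy}\quad\text{if }k\le4 .
\end{equation}

Fix $I$, and condition on $N$, on all the $u_i$ and on the $J_l$ with $l\notin I$. Suppose that $k\le4$. The first $k$ coordinates of $Y$ are an affine function of $(J_l)_{l\in I}$ with Jacobian $W_I$. So $\|Y\|\le y$ confines these variables to a set of volume $(2y)^k/W_I$. Under (\ref{big}) their joint density is at most $\prod_lt_l^{-2}$. By (\ref{vander}), the probability of both conditions is at most
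\[
(2y)^k\big(4^N|\psi_j[I]|/z\big)^{2k}\,W_I^3 .
\]
If $k=5$, single out $i\in I$, use $\Prob(|J_i|\ge t_i)\le1/t_i$, and argue as above with the other four indices. By (\ref{vander}) the probability is at most
\[
\frac{(2y)^4}{t_i\,W_{I\setminus\{i\}}}\prod_{l\in I\setminus\{i\}}t_l^{-2}=(2y)^4\big(4^N|\psi_j[I]|/z\big)^{9}\,W_I^3 .
\]
For $k\le4$, the second part of (\ref{big}) lets us raise the exponent $2k$ to $9$. In all cases the bound is
\begin{equation}\label{perI}
C^N(y/z)^9\,|\psi_j[I]|^9\,W_I^3 .
\end{equation}

To integrate over the positions, move the origin to the centre of $\psi_j$. Label the points of $I$ so that $|u_1|\le\cdots\le|u_k|$, and put $\varrho_i=\max(h,|u_i|)$. Then $\psi_j[I]=0$ unless $|u_1|\le h$, and
\[
W_I\le C\prod_{i=2}^k\varrho_i^{\,i-1},\qquad |\psi_j[I]|\le\frac{Ch^2}{\varrho_2\cdots\varrho_k}.
\]
To see the second bound, let $I'$ be the set of indices with $|u_l|>2h$. Then $\psi_j[I]$ is the divided difference on $I\setminus I'$ of $\psi_j(u)/\prod_{l\in I'}(u-u_l)$. The derivative of order $s\le 4$ of this function is at most $Ch^{2-s}/\prod_{l\in I'}|u_l|$ in absolute value, and we take $s=|I\setminus I'|-1$. It follows that
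\[
\int|\psi_j[I]|^9\,W_I^3\,du_1\cdots du_k\le Ch^{19}\prod_{i=2}^k\int_{-3}^3\max(h,|u|)^{3i-12}\,du\le Ch^{12},
\]
because the factors for $i=2,3,4,5$ have orders $h^{-5},h^{-2},1,1$. Sum (\ref{perI}) over the at most $2^N$ sets $I$ and average over $N$ to conclude.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chi}]
Let $\E^*$ denote expectation for the unit Poisson process below $g^*$ in the box. The process below $g$ has likelihood ratio
\[
L_g=\exp\Big(\int(g^*-g)\Big)\,\one_{\{\text{no point lies above }g\}},
\]
and
\begin{equation}\label{kernel}
\E^*(L_gL_{\tilde g})=\exp\Big(\int g^*-\frac12\int g-\frac12\int\tilde g-\frac12\int|g-\tilde g|\Big).
\end{equation}
Put $\bar L_i=\int L_g\,\Pi_i(dg)$. The density of $\mathbb{Q}_i$ is $(1+\bar L_i)/2\ge1/2$, so it is enough to bound $\E^*(\bar L_1-\bar L_0)^2$.

Let $\Gamma$ be the symmetric Cauchy random measure on $[-2,2]$ with
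\[
\E\exp\Big(\mathrm{i}\int f\,d\Gamma\Big)=\exp\Big(-\frac12\int|f|\chi\Big)
\]
for bounded measurable $f$, see Chapter 3 of \cite{Samorodnitsky94}. The positions $u$ and sizes $x$ of its jumps form a Poisson process of intensity $\chi(u)\,du\,dx/(2\pi x^2)$. Put
\[
Y=\int(1,u,u^2,u^3)\,d\Gamma,\qquad \zeta_j=\int\psi_j\,d\Gamma .
\]
Let $F$ be the Fourier transform of $\phi(a)\exp(-\frac12\int\chi(u)\sum_la_lu^l\,du)$. It decays faster than any power. Apply the formula for $\Gamma$ to the last term of (\ref{kernel}), and integrate against $\Pi_1-\Pi_0$ in both variables. Since $\int\psi_j=0$, we get
\[
\E^*(\bar L_1-\bar L_0)^2=e^{\int g^*}\,\E\Big(|F(Y)|^2\,\Big|\prod_j\hat\nu_1(\zeta_j)-\prod_j\hat\nu_0(\zeta_j)\Big|^2\Big).
\]
The difference of the products is bounded by $2$ and by $\sum_j|\hat\nu_1(\zeta_j)-\hat\nu_0(\zeta_j)|$. So, by (\ref{match}),
\begin{equation}\label{sumj}
\E^*(\bar L_1-\bar L_0)^2\le C\sum_j\E\,\frac{\min(1,|\zeta_j|^{10})}{(1+\|Y\|)^{10}}.
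\end{equation}

Split $\Gamma$ into its jumps of size $|x|>1$ and an independent remainder. Write $Y=Y'+Y''$ and $\zeta_j=\zeta_j'+\zeta_j''$ accordingly. The remainder is symmetric and has bounded jumps. So $Y''$ has moments of all orders, and the cumulant of order $s$ of $\zeta_j''$ is $O(h^{2s})$, whence $\E|\zeta_j''|^{10}\le Ch^{20}$. Also $1+\|Y'\|\le(1+\|Y\|)(1+\|Y''\|)$. By independence, each term of (\ref{sumj}) is at most
\[
Ch^{20}+C\,\E\,\frac{\min(1,|\zeta_j'|^{10})}{(1+\|Y'\|)^{10}}
\le Ch^{20}+C\sum_{k,l\ge0}2^{-10(k+l)}\,\Prob\big(\|Y'\|\le2^k,\ |\zeta_j'|\ge2^{-l}\big).
\]
By Lemma \ref{lem:jumps} this is at most $Ch^{12}$. There are at most $1/h$ terms.
\end{proof}

The boxes are independent under each hypothesis, and the process outside them has the same law under both. By Proposition \ref{prop:chi}, the chi-square divergence between the two laws of the whole process is at most
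\[
(1+Ch^{11})^{N_*}-1\le\exp(Cc_*^{11})-1 .
\]
Choose $c_*$ so small that their total variation distance is at most $\gamma/2$. The two error probabilities of any test, averaged over the priors, then add up to at least $1-\gamma/2$. By Lemma \ref{lem:sep}, the first prior is carried by convex sets of $\mathcal{S}$. The second gives probability $1-o(1)$ to sets of $\mathcal{S}$ with
\[
D_\alpha(S)\ge ch^2H^2=c\,c_*^2\,\Lambda^{-8/11}.
\]
Since $\Lambda$ is proportional to $n$, the theorem follows. \qed

\end{document}
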